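# A NEARLY QUADRATIC COMPARISON OF TWO HIT-AND-RUN ALGORITHMS FOR THE IDENTIFICATION OF NONREDUNDANT LINEAR INEQUALITIES

Claude

*Autonomous unpublished manuscript*

The hypersphere directions and coordinate directions algorithms identify nonredundant constraints of a bounded, full dimensional system of linear inequalities in $\mathbb R^d$. We ask how much slower the second can be than the first on the same system. Let both start from a uniformly distributed point, and suppose that the hypersphere algorithm identifies all $k$ nonredundant constraints in $N$ iterations with probability at least $1-\varepsilon$. We prove that the coordinate algorithm then does so in $O(dN^2\log^2(eN)\log(2k/\varepsilon))$ iterations with probability at least $1-3\varepsilon$. Nothing is assumed about the shape of the polytope or the independence of successive hits. In every dimension $d\ge2$ the order $dN^2$ is attained for large $N$, and there is no bound in the reverse direction. We also prove that on every convex body the spectral gaps of the two algorithms satisfy $\gamma^C\ge 2^{-15}(\gamma^H)^2/d$.

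*Key words:* System of linear inequalities, redundancy, hit-and-run algorithms, comparison of Markov chains, hitting times, spectral gap.

## 1. Introduction

A *hit-and-run algorithm* draws a random chord through its current point in a polytope, records the constraints at both ends as nonredundant, and moves to a uniform point of the chord. The *hypersphere directions algorithm* (Boneh and Golan, 1979; Smith, 1984) chooses the direction of the chord uniformly on the sphere. The *coordinate directions algorithm* chooses a random coordinate axis. With $m$ constraints in $\mathbb R^d$, an iteration costs $O(md)$ operations in the first case and $O(m)$ in the second.

Berbee et al. (1987) proved that both algorithms converge to the uniform distribution. In their experiments the coordinate algorithm, besides being cheaper, also identified more constraints per hitpoint. This cannot be true of every polytope, since a facet can lie in a corner that hardly any coordinate line reaches. It is therefore natural to ask how much one risks by preferring coordinate directions. *If the hypersphere algorithm finds the nonredundant constraints of a system in $N$ iterations, how many iterations can the coordinate algorithm need on the same system?*

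To our knowledge this question has not been studied. Analyses of constraint identification have treated the iterations as independent trials with fixed hitting probabilities (Berbee et al., 1987; Caron and McDonald, 1989; Caron et al., 1992). Much more is known about the convergence of the interior points, both for hypersphere directions (Lovász and Vempala, 2006) and for coordinate directions (Narayanan and Srivastava, 2022; Laddha and Vempala, 2023; Narayanan et al., 2025). For a convex body that contains a unit ball and has Poincaré constant $C_{PI}$, Kook and Vempala (2026) obtain spectral gaps of order at least $1/(d^2C_{PI})$ and $1/(d^3C_{PI})$ respectively. These results bound each algorithm separately, deteriorate as the body becomes elongated, and do not say which facets are seen. The direct comparisons of Rudolf and Ullrich (2018) concern slice sampling and Metropolis algorithms. Bou-Rabee et al. (2024) show that, for certain low dimensional Gaussian targets, hypersphere directions improve the convergence rate from $\kappa^{-1}$ to $\kappa^{-1/2}$, where $\kappa$ is the condition number.

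We show that, for a uniformly distributed starting point, the answer to our question is $dN^2$ up to logarithmic factors. The upper bound holds for every polytope and every prescribed set of facets. It concerns the actual, dependent sequence of hits, and it applies even if neither algorithm has had time to traverse the polytope. The factor $d$ is the same factor that coordinate directions save in the cost of an iteration.

Section 2 associates quadratic forms with the algorithms. In Section 3 we compare the forms that govern the interior points, and find that on convex bodies the speed-up from hypersphere directions is at most quadratic, apart from a factor $d$. Half of that argument adapts the duality method of Kook and Vempala (2026). Section 4 treats the harder comparison in which a specified facet has to be hit. Its main device is to deform a random chord into a random cross-polytope, which touches facets only along coordinate axes but behaves on average like a Euclidean ball. The bound on the identification times follows in Section 5. Section 6 contains the examples, and Section 7 discusses what remains open.

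## 2. The algorithms and their quadratic forms

Let $S\subset\mathbb R^d$, $d\ge2$, be the solution set of

$$a_i\cdot x\le b_i\qquad(i=1,\dots,m),\tag{1}$$

where $|a_i|=1$ and no constraint is repeated. We assume that $S$ is bounded and has interior points. The nonredundant constraints are numbered $1,\dots,k$, and from now on $i$ runs over these only. Constraint $i$ has *facet* $F_i$ and *slack* $s_i(x)\triangleq b_i-a_i\cdot x$.

The uniform distribution on $S$ is $\mu$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mu)$. Since the algorithms commute with dilations, we take the volume of $S$ to be 1 in Sections 3–5. We write $A\lesssim B$ if $A\le cB$ for an absolute constant $c$.

An iteration from $X^t$ draws a direction $v$, *identifies* the constraints at the two ends of the chord through $X^t$ parallel to $v$, and draws $X^{t+1}$ uniformly on that chord. For $J\subset\{1,\dots,k\}$, let $T_J$ be the number of iterations needed to identify all constraints in $J$. We write $T_i$ if $J=\{i\}$ and $T$ if $J=\{1,\dots,k\}$. Superscripts $H$ and $C$ distinguish the algorithms. *Unless stated otherwise, $X^0$ has distribution $\mu$.* Then so does every $X^t$, and with probability 1 no chord ends in a face of dimension less than $d-1$.

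Let $\Pi_v$ be the orthogonal projection of $L^2(\mu)$ that averages a function over each chord parallel to $v$. Let $\chi_{v,i}$ be the indicator of the union of those chords that have an end on $F_i$. Then $(1-\chi_{v,i})\Pi_v$ is also an orthogonal projection. Its mean $P_i$ over $v$ is self-adjoint and positive semidefinite, and

$$\Pr\{T_i>n\mid X^0=x\}=P_i^n1(x).\tag{2}$$

We shall use the quadratic forms

$$\mathcal E(f)\triangleq E\|f-\Pi_vf\|^2,\tag{3}$$

$$\mathcal E_i(f)\triangleq\langle f,f-P_if\rangle=E\|(1-\chi_{v,i})(f-\Pi_vf)\|^2+E\|\chi_{v,i}f\|^2.\tag{4}$$

The *spectral gap* $\gamma$ is the infimum of $\mathcal E(f)$ over all $f$ with mean 0 and norm 1. The *hitting probability* of constraint $i$ per hitpoint is $\theta_i=\frac12\mathcal E_i(1)$. If $U_i$ is the union of all coordinate chords with an end on $F_i$, then (4) gives

$$\mathcal E(f)\le\mathcal E_i(f)\le\|f\|^2,\qquad\int_{U_i}f^2\,d\mu\le d\,\mathcal E_i^C(f).\tag{5}$$

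By formulas (17) and (20) of Berbee et al. (1987), the hypersphere algorithm has a transition density with respect to $\mu$ that is at least $\beta(S)\triangleq2\operatorname{vol}(S)/(r_S\,c(r_S))$. Here $r_S$ is the diameter of $S$ and $c(r)$ is the area of a sphere of radius $r$. Consequently

$$\gamma^H\ge\beta(S),\qquad\Pr\{T_i^H>n\mid X^0=x\}\le(1-2\beta(S)\theta_i^H)^{\lfloor n/2\rfloor}.\tag{6}$$

We generate the hypersphere direction by a standard normal vector $u\in\mathbb R^d$. Let $Z$ be a standard normal variable. For a unit vector $\nu$, a vector $a$ and a function $\psi\ge0$, splitting $a$ into components parallel and orthogonal to $\nu$ shows that

$$E[(u\cdot a)^2\psi(|u\cdot\nu|)]\le|a|^2\max\{E[Z^2\psi(|Z|)],\,E\psi(|Z|)\}.\tag{7}$$

The density of $|Z|$ is at most 1. Hence, for $0<\eta\le1$ and $L\triangleq\log(e/\eta)$,

$$\Pr\{|Z|<\eta\}\le\eta,\qquad E\frac1{\max\{|Z|,\eta\}^{2}}\le\frac2\eta,\qquad E\frac1{|Z|+\eta}\le2L.\tag{8}$$

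## 3. The convergence rates of the interior points

In this section $S$ may be any convex body. Let $\delta(x)$ be the distance from $x\in S$ to the boundary. This function is concave, and $\nu\triangleq-\nabla\delta$ is a unit vector almost everywhere. For a polytope, $\delta=\min_is_i$ and $\nu(x)$ is the normal of the facet nearest to $x$.

Both algorithms will be compared with

$$D(g)\triangleq\int_S\delta^2|\nabla g|^2\,dx.$$

Let $\mathcal W$ be the Hilbert space of weakly differentiable functions on the interior of $S$ for which $\|g\|^2+D(g)$ is finite. We call $g$ *smooth* if it is the restriction of a $C^\infty$ function on $\mathbb R^d$.

Smooth functions are dense in $\mathcal W$. To see this, put the origin in the interior of $S$. Concavity gives $t\delta(x)\le\delta(tx)$ for $0<t<1$, so that $g(t\,\cdot)\to g$ in $\mathcal W$ as $t\uparrow1$. Each $g(t\,\cdot)$ is in $H^1$ on a neighbourhood of $S$ and can be mollified.

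**Theorem 1.** *For every convex body $S\subset\mathbb R^d$ and every $f\in L^2(\mu)$,*

$$\mathcal E^H(f)^2\le2^{15}\,d\,\|f\|^2\,\mathcal E^C(f).\tag{9}$$

*In particular, $\gamma^C\ge2^{-15}(\gamma^H)^2/d$.*

**Proof.** We establish two propositions.

(i) For every $f\in L^2(\mu)$ there is a $g\in\mathcal W$ with $\|g\|\le\|f\|$ and

$$\|f-g\|^2+D(g)\le4d\,\mathcal E^C(f).\tag{10}$$

(ii) For every $g\in\mathcal W$ and $0<\eta\le1$,

$$\mathcal E^H(g)\le4\eta\|g\|^2+128\,D(g)/\eta.\tag{11}$$

Together they give

$$\mathcal E^H(f)\le2\mathcal E^H(g)+2\|f-g\|^2\le8\eta\|f\|^2+1024\,d\,\mathcal E^C(f)/\eta.$$

The resulting bound on $\mathcal E^H(f)$ is trivially true for $\eta>1$ as well, and minimization over $\eta>0$ yields (9).

The proof of (i) is a resolvent version of the dual certificate argument of Kook and Vempala (2026) and of the estimate from Costabel (2017) and Zsuppán (2020) on which it relies. By the Riesz representation theorem there is a $g\in\mathcal W$ with

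$$\langle g,\varphi\rangle+\int_S\delta^2\,\nabla g\cdot\nabla\varphi\,dx=\langle f,\varphi\rangle\qquad(\varphi\in\mathcal W).\tag{12}$$

The choice $\varphi=g$ shows that $\|g\|\le\|f\|$ and that $\Phi\triangleq\|f-g\|^2+D(g)$ equals $\langle f,f-g\rangle$.

Put $w=\delta^2\nabla g$ on $S$ and $w=0$ elsewhere. By (12), $\operatorname{div}w=(g-f)1_S$ as a distribution on $\mathbb R^d$. Moreover,

$$\partial_jw_l-\partial_lw_j=2\delta\,(\partial_j\delta\,\partial_lg-\partial_l\delta\,\partial_jg)1_S.\tag{13}$$

This is clear for smooth $g$, when $w$ is Lipschitz on $\mathbb R^d$, and it extends to $\mathcal W$ by density. The squares of the right-hand sides, summed over $j<l$, are at most $4\delta^2|\nabla g|^2$. Now apply Lagrange's identity

$$|\zeta|^2|\hat w|^2=|\zeta\cdot\hat w|^2+\sum_{j<l}|\zeta_j\hat w_l-\zeta_l\hat w_j|^2$$

to the Fourier transform $\hat w(\zeta)$. It follows that $w\in H^1(\mathbb R^d)$ and

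$$\sum_{j,l}\|\partial_jw_l\|^2\le\|f-g\|^2+4D(g)\le4\Phi.\tag{14}$$

Since $w_j$ vanishes outside $S$, its derivative $\partial_jw_j$ has integral 0 over almost every chord parallel to $e_j$. Therefore

$$\Phi=-\sum_j\langle f-\Pi_{e_j}f,\partial_jw_j\rangle\le(d\,\mathcal E^C(f))^{1/2}(4\Phi)^{1/2},$$

which proves (i).

For (ii) we may assume that $g$ is smooth. Fix $u$ and a chord $\{y+tu:0\le t\le\ell\}$. Regard $g$ and $\delta$ as functions of $t$, let $\bar g$ be the mean of $g$ on the chord, and put $q=\delta/\max\{|\delta'|,\eta\}$. We claim that

$$\int_0^\ell(g-\bar g)^2\,dt\le4\int_{\{|\delta'|<\eta\}}g^2\,dt+64\int_0^\ell q^2g'^2\,dt.\tag{15}$$

By concavity there are $0\le t_1\le t_2\le\ell$ such that $\delta'\ge\eta$ before $t_1$, $|\delta'|<\eta$ between $t_1$ and $t_2$, and $\delta'\le-\eta$ after $t_2$. Concavity also gives $t\le q(t)$ before $t_1$ and $\ell-t\le q(t)$ after $t_2$.

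Suppose first that $t_2-t_1\ge\ell/2$. Let $\varphi$ be continuous, equal to $t$ on $[0,t_1]$, equal to $t-\ell$ on $[t_2,\ell]$, and linear in between. On the middle interval $\varphi'\ge-1$. There we also have $|\varphi|\le\delta/\eta$, because this holds at $t_1$ and $t_2$ and $\delta$ is concave. Thus $|\varphi|\le q$ on the whole chord, and

$$\int_0^\ell g^2-2\int_{t_1}^{t_2}g^2\le\int_0^\ell\varphi'g^2=-2\int_0^\ell\varphi gg'\le\frac12\int_0^\ell g^2+2\int_0^\ell q^2g'^2.$$

This implies (15).

Suppose next that $t_2-t_1<\ell/2$. Then one of the outer intervals is longer than $\ell/4$, so that $\max\delta\ge\eta\ell/4$. By concavity $\delta(t)\ge\frac14\eta\min\{t,\ell-t\}$, and hence $\min\{t,\ell-t\}\le4q(t)$ on the whole chord. Integration by parts on each half of the chord, followed by the Cauchy–Schwarz inequality, gives

$$\int_0^\ell(g-g(\ell/2))^2\le4\int_0^\ell\min\{t,\ell-t\}^2g'^2,$$

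and (15) follows again.

Integration of (15) over all chords parallel to $u$ yields

$$\|g-\Pi_ug\|^2\le4\int_{\{|u\cdot\nu|<\eta\}}g^2\,dx+64\int_S\frac{\delta^2(u\cdot\nabla g)^2}{\max\{|u\cdot\nu|,\eta\}^2}\,dx.$$

Taking expectations and using (7) and (8), we obtain (ii). $\square$

## 4. The comparison for a single constraint

We return to the polytope (1). Theorem 1 does not distinguish between facets, so that it cannot tell us whether a particular one will be hit. For this we need two geometric constructions.

The first is the polyhedral case of the normal decomposition with respect to a gauge body (cf. Hug and Last, 2000). Let $Q=-Q$ be a compact convex set. Let $p_i$ maximize $a_i\cdot p$ over $Q$, and suppose that $a_i\cdot p_i>0$ for all $i$. For $x\in S$ put

$$\sigma_Q(x)\triangleq\max\{t\ge0:x+tQ\subset S\}=\min_i\frac{s_i(x)}{a_i\cdot p_i}.\tag{16}$$

The *cell* $\Gamma_i(Q)$ is the set where index $i$ attains this minimum. The cells partition $S$ up to a null set.

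For $y\in F_i$, the values $t\ge0$ with $y+t(Q-p_i)\subset S$ form an interval $[0,R_Q(y)]$. If $t$ is in this interval, then $x=y-tp_i$ lies in $\Gamma_i(Q)$ and $\sigma_Q(x)=t$. Conversely, every $x\in\Gamma_i(Q)$ arises in this way, from $y=x+\sigma_Q(x)p_i$. The map $(y,t)\mapsto x$ is affine with Jacobian $a_i\cdot p_i$, so that for $G\ge0$

$$\int_{\Gamma_i(Q)}G\,dx=(a_i\cdot p_i)\int_{F_i}\int_0^{R_Q(y)}G(y-tp_i)\,dt\,dy.\tag{17}$$

The second construction uses the max-stability of exponential variables, a device familiar from streaming algorithms (Andoni, 2017). Let $\xi,\xi_1,\dots,\xi_d$ be independent exponential variables with mean 1, independent of $u$, and consider the *random cross-polytope*

$$\Omega\triangleq\operatorname{conv}\{\pm\xi_j^{-1/2}e_j:j=1,\dots,d\}.$$

Its support function is $h(a)=\max_j\xi_j^{-1/2}|a\cdot e_j|$. The rates of independent exponential variables add when a minimum is taken. Hence, for each fixed $a$,

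$$h(a)\ \text{ has the distribution of }\ |a|\,\xi^{-1/2}.\tag{18}$$

Write $h_i=h(a_i)$ and $\rho=\sigma_\Omega$, and let $z_i$ be a vertex of $\Omega$ with $a_i\cdot z_i=h_i$. Up to null sets,

$$\rho\le\delta/h(\nu),\qquad h_i\ge h(\nu)\ \text{ on }\Gamma_i(\Omega),\qquad\Gamma_i(\Omega)\subset U_i.\tag{19}$$

The first relation results from inserting the nearest facet in (16). The second follows from the first, since $\rho=s_i/h_i\ge\delta/h_i$ on $\Gamma_i(\Omega)$. The third holds because $x+\rho(x)z_i\in F_i$ and $z_i$ is parallel to a coordinate axis.

We also need a lower bound on $\rho$, in the averaged form

$$E\int_Sg^2\,\frac\delta\rho\,dx\lesssim\|g\|^2+D(g)\qquad(g\text{ smooth}).\tag{20}$$

To prove it, let $\delta_j(x)=\min_is_i(x)/|a_i\cdot e_j|$ be the distance from $x$ to the nearer end of its $j$-th coordinate chord, and put $\Lambda=(1/\delta_1,\dots,1/\delta_d)$. Interchanging two maxima gives $1/\rho=h(\Lambda)$, so that $E(1/\rho)=\sqrt\pi\,|\Lambda|$ by (18). The function $\delta g$ is Lipschitz and vanishes on the boundary. Hardy's inequality, applied on both halves of each coordinate chord and summed over the directions (cf. Davies, 1989), yields

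$$\int_Sg^2\delta^2|\Lambda|^2\,dx\le4\sum_j\|\partial_j(\delta g)\|^2\le8\|g\|^2+8D(g).$$

Now (20) follows from the Cauchy–Schwarz inequality.

**Theorem 2.** *There is an absolute constant $c_1\ge1$ with the following property. For real $N\ge1$ let $K(N)\triangleq c_1dN^2\log^2(eN)$. Then for every polytope (1), every nonredundant constraint $i$ and every $f\in L^2(\mu)$,*

$$N\,\mathcal E_i^H(f)\le\tfrac14\|f\|^2+K(N)\,\mathcal E_i^C(f).\tag{21}$$

**Proof.** Let the constraint in question have index 1. Fix $0<\eta\le1$ and put $L=\log(e/\eta)$. For $0\le\tau\le\eta$ define

$$Q_\tau\triangleq[-u,u]+\tau\Omega.$$

The cell $\Gamma_1(Q_0)$ consists of the points whose chord parallel to $u$ has its nearer end on $F_1$. The main step is to show that, for smooth $g$,

$$E\int_{\Gamma_1(Q_0)}g^2\,dx\lesssim L\eta\|g\|^2+\frac L\eta D(g)+\frac1\eta\int_{U_1}g^2\,dx.\tag{22}$$

We first deduce the theorem from (22). Consider a chord of length $\ell$ with an end on $F_1$, and let $B$ be the half adjacent to that end. Then $\frac12\ell\bar g^2\le2\int_Bg^2+2\int(g-\bar g)^2$, and so

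$$\int g^2\le5\int(g-\bar g)^2+4\int_Bg^2.$$

Integration over all chords gives, by (4),

$$\mathcal E_1^H(g)\le5\,\mathcal E^H(g)+4E\int_{\Gamma_1(Q_0)}g^2\,dx.$$

In view of (11), the right-hand side of (22) therefore bounds $\mathcal E_1^H(g)$ up to an absolute constant. By density this is true for all $g\in\mathcal W$.

Given $f$, take $g$ as in (10). We have $\mathcal E_1^H(f)\le2\mathcal E_1^H(g)+2\|f-g\|^2$, and (5) gives

$$\int_{U_1}g^2\le2\int_{U_1}f^2+2\|f-g\|^2\le10\,d\,\mathcal E_1^C(f).$$

Hence

$$\mathcal E_1^H(f)\lesssim L\eta\|f\|^2+\frac{Ld}\eta\,\mathcal E_1^C(f).\tag{23}$$

If $\eta=c/(N\log(eN))$ with $0<c<1$, then $L\le(2+\log(1/c))\log(eN)$. For a sufficiently small absolute constant $c$, (23) gives (21).

It remains to prove (22). Put $\alpha_i=|a_i\cdot u|$, which is positive with probability 1, and $u^i=\operatorname{sign}(a_i\cdot u)\,u$. For $Q_\tau$ we can take $p_i=u^i+\tau z_i$, so that $a_i\cdot p_i=\alpha_i+\tau h_i$. Abbreviate $\sigma_{Q_\tau}$ and $R_{Q_\tau}$ to $\sigma_\tau$ and $R_\tau$. The sets

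$$Q_\tau-p_i=([-u,u]-u^i)+\tau(\Omega-z_i)$$

increase with $\tau$, so $R_\tau(y)$ is nonincreasing in $\tau$. Inserting the nearest facet in (16) gives

$$\sigma_\tau\le\frac\delta{|u\cdot\nu|+\tau h(\nu)}.\tag{24}$$

Define, with an upper limit of integration that does not depend on $\tau$,

$$M_i(\tau)\triangleq\alpha_i\int_{F_i}\int_0^{R_\eta(y)}g\big(y-t(u^i+\tau z_i)\big)^2\,dt\,dy.$$

Since $R_\eta\le R_0$, (17) shows that $M_i(0)\le\int_{\Gamma_i(Q_0)}g^2$. Therefore

$$\int_{\Gamma_1(Q_0)}g^2\,dx\le\|g\|^2-\sum_{i\ne1}M_i(0)=A_1+A_2+M_1(\eta),\tag{25}$$

where

$$A_1\triangleq\|g\|^2-\sum_iM_i(\eta),\qquad A_2\triangleq\sum_{i\ne1}\big(M_i(\eta)-M_i(0)\big).$$

Thus (22) is a consequence of the following statements.

I. $EA_1\lesssim L\eta\,(\|g\|^2+D(g))$.

II. $EA_2\lesssim\eta\|g\|^2+D(g)$.

III. $EM_1(\eta)\lesssim\eta^{-1}\int_{U_1}g^2\,dx+L\eta^{-1}D(g)$.

To prove I, apply (17) to $Q_\eta$. This gives

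$$A_1=\sum_i\int_{\Gamma_i(Q_\eta)}\frac{\eta h_i}{\alpha_i+\eta h_i}\,g^2\,dx.$$

On $\Gamma_i(Q_\eta)$ the fraction equals $\eta\sigma_\eta h_i/s_i\le\eta\sigma_\eta/\rho$. It is also at most 1. By (24) it is therefore bounded by

$$\min\Big\{1,\frac{\eta\,\delta}{|u\cdot\nu|\,\rho}\Big\}\le\Big(1+\frac\delta\rho\Big)\frac{2\eta}{|u\cdot\nu|+\eta}.$$

For fixed $x$ the two factors on the right are independent, and I follows from (8) and (20).

To prove II, differentiate $M_i$ under the integral sign. We have $|z_i\cdot\nabla g|\le h(\nabla g)$, $R_\eta\le R_\tau$ and $\alpha_i\le\alpha_i+\tau h_i$. Applying (17) to $Q_\tau$, and then (24) and the arithmetic-geometric mean inequality, we find for $\tau>0$

$$\sum_i|M_i'(\tau)|\le2\int_S\sigma_\tau\,|g|\,h(\nabla g)\,dx\le\frac1{\sqrt\tau}\int_S\frac{\delta\,|g|\,h(\nabla g)}{|u\cdot\nu|^{1/2}\,h(\nu)^{1/2}}\,dx.\tag{26}$$

Now $E|Z|^{-1/2}$ is finite, and by (18) and Hölder's inequality

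$$E[h(a)h(\nu)^{-1/2}]\le|a|\,(E\xi^{-3/4})^{2/3}(E\xi^{3/4})^{1/3}\lesssim|a|.$$

Integration of (26) over $0<\tau\le\eta$ therefore gives $EA_2\lesssim\sqrt\eta\,\|g\|\,D(g)^{1/2}$, which implies II.

To prove III, fix $y\in F_1$ and $0<t\le R_\eta(y)$, and put $r=\eta t$. Consider the segment

$$x(t')=y-rz_1-t'u^1\qquad(0\le t'\le t).$$

The definition of $R_\eta$ says that $x(t)+t[-u,u]+r\Omega\subset S$. Hence $x(t')+r\Omega\subset S$ along the whole segment, and so

$$\rho(x(t'))\ge r\quad(0\le t'\le t),\qquad r\le R_\Omega(y).\tag{27}$$

The integrand of $M_1(\eta)$ is $g(x(t))^2$. Thus $M_1(\eta)\le2A_3+2A_4$, where $A_3$ and $A_4$ result from replacing this integrand by $g(x(0))^2$ and by $(g(x(t))-g(x(0)))^2$ respectively.

In $A_3$ we change variables from $t$ to $r$. By (27), (17) and (19),

$$A_3\le\frac{\alpha_1}{\eta h_1}\int_{\Gamma_1(\Omega)}g^2\,dx\le\frac{\alpha_1}\eta\int_{U_1}\frac{g^2}{h(\nu)}\,dx.$$

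Since $E\alpha_1\le1$ and $E\xi^{1/2}\le1$, independence gives $EA_3\le\eta^{-1}\int_{U_1}g^2\,dx$.

For $A_4$, note that for each $r$ and almost every $y$ the derivative of $\delta$ along the segment has absolute value $|u\cdot\nu|$ almost everywhere. Being concave, $\delta$ has at most two intervals of monotonicity on the segment. Hence

$$\int_0^t\frac{|u\cdot\nu|+\eta}{\max\{\delta,r\}^{3/2}}\,dt'\le2\int_0^\infty\frac{dq}{\max\{q,r\}^{3/2}}+\frac{\eta t}{r^{3/2}}=\frac7{\sqrt r}.$$

The Cauchy–Schwarz inequality and (27) now give

$$\big(g(x(t))-g(x(0))\big)^2\le\frac7{\sqrt r}\int_0^t\Psi(x(t'))\,dt',\qquad\Psi\triangleq\max\{\delta,\rho\}^{3/2}\,\frac{(u\cdot\nabla g)^2}{|u\cdot\nu|+\eta}.\tag{28}$$

For fixed $r$ the map $(y,t')\mapsto x(t')$ is injective, has Jacobian $\alpha_1$, and takes its values in $\{\rho\ge r\}$. Consequently

$$A_4\le\frac7\eta\int_0^\infty\frac1{\sqrt r}\int_{\{\rho\ge r\}}\Psi\,dx\,dr=\frac{14}\eta\int_S\sqrt\rho\,\Psi\,dx.$$

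By (19), $\sqrt\rho\,\max\{\delta,\rho\}^{3/2}\le\delta^2(1+h(\nu)^{-2})$, and by (18) the mean of this bound is $2\delta^2$. The remaining factor of $\Psi$ is independent of $\Omega$, and by (7) and (8) its mean is at most $2L|\nabla g|^2$. Hence $EA_4\le56\,L\,D(g)/\eta$. This proves III and the theorem. $\square$

## 5. The identification times

We now answer the question of Section 1. The coordinate algorithm may be delayed in parts of $S$ from which the hypersphere algorithm would also fail. We charge this delay to a single event, common to all constraints, by means of an exponential weight of the kind used in Chernoff bounds for reversible chains (cf. Gillman, 1998).

**Theorem 3.** *Let both algorithms start from the uniform distribution on a polytope (1). For every nonempty set $J$ of nonredundant constraints and all positive integers $N$ and $n$,*

$$\Pr\{T_J^C>n\}\le2\Pr\{T_J^H>N\}+2|J|\exp\Big(-\frac n{4c_1dN^2\log^2(eN)}\Big).\tag{29}$$

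*In particular, if $\Pr\{T^H>N\}\le\varepsilon$ with $0<\varepsilon<1$, then $\Pr\{T^C>n\}\le3\varepsilon$ for all*

$$n\ge4c_1\,dN^2\log^2(eN)\log(2k/\varepsilon).$$

**Proof.** Put $V(x)=\Pr\{T_J^H>N\mid X^0=x\}$ and $K=K(N)$, and fix $i\in J$. By (2), $(P_i^H)^N1\le V$. The operator $(P_i^H)^N$ has a symmetric nonnegative kernel, so the inequality $2f(x)f(y)\le f(x)^2+f(y)^2$ yields

$$\langle f,(P_i^H)^Nf\rangle\le\int_Sf^2\,(P_i^H)^N1\,dx\le\int_SVf^2\,dx.$$

Since $1-t^N\le N(1-t)$ on $[0,1]$, the spectral theorem gives $\|f\|^2-\langle f,(P_i^H)^Nf\rangle\le N\mathcal E_i^H(f)$. Combining these two bounds with (21), we obtain

$$\int_S(\tfrac34-V)f^2\,dx\le K\,\mathcal E_i^C(f).\tag{30}$$

Let $W=\exp((\frac34-V)/K)$. By (30) and the inequality $1-t\le e^{-t}$, we have $\langle f,P_i^Cf\rangle\le\int_Sf^2W^{-1}dx$. The positive semidefinite operator $A=W^{1/2}P_i^CW^{1/2}$ therefore has norm at most 1. For the points $X^t$ of the coordinate algorithm, the Markov property gives

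$$E\Big[1_{\{T_i^C>n\}}\prod_{t=0}^{n-1}W(X^t)\Big]=\langle1,(WP_i^C)^n1\rangle=\langle W^{1/2},A^nW^{-1/2}\rangle\le e^{1/(2K)}\le2.\tag{31}$$

Let $\mathcal G$ be the event that $\sum_{t<n}V(X^t)\le n/2$. On $\mathcal G$ the product in (31) is at least $e^{n/(4K)}$, so that

$$\Pr\{\mathcal G,\ T_i^C>n\}\le2e^{-n/(4K)}.\tag{32}$$

The event $\mathcal G$ does not depend on $i$. Each $X^t$ has distribution $\mu$, so by Markov's inequality $\mathcal G$ fails with probability at most $2\int_SV\,dx=2\Pr\{T_J^H>N\}$. Summation of (32) over $i\in J$ completes the proof. $\square$

Theorem 2 also compares the hitting probabilities, as well as the *identification rates*

$$\lambda_i\triangleq1-\lim_{n\to\infty}\Pr\{T_i>n\}^{1/n}.$$

Both $\theta_i^H$ and $\lambda_i^H$ are positive, the latter by (6).

**Theorem 4.** *For every nonredundant constraint $i$ of a polytope (1),*

$$\frac{(\theta_i^H)^2}{d\log^2(e/\theta_i^H)}\lesssim\theta_i^C,\qquad\frac{(\lambda_i^H)^2}{d\log^2(e/\lambda_i^H)}\lesssim\lambda_i^C.\tag{33}$$

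*If $X^0$ has a density $\varphi\in L^2(\mu)$, then $\Pr\{T_i^C>n\}\le\|\varphi\|\,(1-\lambda_i^C)^n$.*

**Proof.** The first inequality follows from (21) with $f=1$ and $N=1/(2\theta_i^H)\ge1$.

For either algorithm and any bounded $f$ of norm 1, Jensen's inequality and the positivity of the kernel give

$$\langle f,P_if\rangle^n\le\langle f,P_i^nf\rangle\le(\sup|f|)^2\,\langle1,P_i^n1\rangle\le(\sup|f|)^2\,\|P_i\|^n.$$

Hence the limit defining $\lambda_i$ exists, and $\lambda_i=1-\|P_i\|=\inf_{\|f\|=1}\mathcal E_i(f)$. Now (21) with $N=1/\lambda_i^H$ gives $\lambda_i^C\ge3/(4K(N))$. The last assertion follows from (2). $\square$

## 6. Worst case examples

The following examples show that neither the factor $d$ nor the square of $N$ can be improved in Theorem 3, and that the roles of the two algorithms cannot be exchanged.

**Theorem 5.** *Let both algorithms start from the uniform distribution.*

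(i) *There is an absolute constant $c_2>0$ such that for every $d\ge2$ and every $N\ge N_0(d)$, some polytope in $\mathbb R^d$ with $2d$ facets has*

$$\Pr\{T^H\le N\}\ge0.9,\qquad\Pr\{T^C\le c_2dN^2\}\le0.1.$$

(ii) *For every $d\ge2$ and every $N$, some box in $\mathbb R^d$ has $\Pr\{T^H\le N\}\le0.1$, while $\Pr\{T^C>n\}\le de^{-n/d}$ for all $n$.*

(iii) *Already for $d=2$, the exponent 2 of $\gamma^H$ in Theorem 1 cannot be lowered.*

**Proof.** For (i), let $0<\epsilon\le\frac12$ and define $S_\epsilon$ by

$$x_2\le2x_1,\quad x_1\le2x_2,\quad3\epsilon\le x_1+x_2\le3,\quad0\le x_j\le12d^2\ \ (j=3,\dots,d).\tag{34}$$

Its planar factor has area $\frac32(1-\epsilon^2)\ge1$ and diameter at most $\sqrt5$. Let $F_1$ be the facet on which $x_1+x_2=3\epsilon$.

Among the coordinate directions only $e_1$ and $e_2$ can lead to $F_1$. A chord parallel to $e_2$ that ends on $F_1$ lies in the region $\epsilon\le x_1\le2\epsilon$, $0\le x_2\le4\epsilon$, and the case of $e_1$ is symmetric. By stationarity,

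$$\Pr\{T^C\le n\}\le8n\epsilon^2/d.\tag{35}$$

For the hypersphere algorithm, let $B\subset S_\epsilon$ be the set where $x_1+x_2\ge2$ and $3d\le x_j\le12d^2-3d$ for $j\ge3$. Then $\mu(B)\ge\frac59(1-\frac1{2d})^{d-2}\ge\frac14$. For $x\in B$, the triangle spanned by $(x_1,x_2)$ and the planar projection of $F_1$ has area at least $\epsilon/4$. Its angle at $(x_1,x_2)$ is therefore at least $\epsilon/10$.

Suppose that $(u_1,u_2)$ points into this angle, that $u_1^2+u_2^2\ge1$, and that $\sum_{j\ge3}u_j^2\le2d$. Then the ray $x+tu$ reaches $F_1$ at a time $t<3$, since none of the other coordinates changes by as much as $3d$ before then. The three events are independent, with probabilities at least $\epsilon/(20\pi)$, $e^{-1/2}$ and $\frac12$. By (4), there is an absolute constant $c>0$ with $\mathcal E_1^H(f)\ge c\epsilon\int_Bf^2\,d\mu$.

For any $f$ with mean $\bar f$ we have $\frac14\bar f^2\le2\int_Bf^2\,d\mu+2\operatorname{Var}f$. Moreover, $\beta(S_\epsilon)\ge\beta_d>0$ with $\beta_d$ independent of $\epsilon$. Hence, by (5) and (6),

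$$\|f\|^2\le9\operatorname{Var}f+8\int_Bf^2\,d\mu\le\Big(\frac9{\beta_d}+\frac8{c\epsilon}\Big)\mathcal E_1^H(f).$$

Thus $\lambda_1^H\ge c\epsilon/9$ once $\epsilon$ is small in terms of $d$.

Every other facet of $S_\epsilon$ contains the corresponding facet of $S_{1/2}\subset S_\epsilon$, so its hitting probability is bounded away from 0 uniformly in $\epsilon$. By (6) there is a $\beta_d'>0$ such that, for small $\epsilon$,

$$\Pr\{T^H>N\}\le e^{-c\epsilon N/9}+2d(1-\beta_d')^{\lfloor N/2\rfloor}.\tag{36}$$

Take $\epsilon=27/(cN)$. For $N\ge N_0(d)$ the right-hand side of (36) is at most $0.1$, and (35) completes the proof of (i).

For (ii), take the box $[0,\ell]\times[0,1]^{d-1}$. The coordinate algorithm has finished as soon as each axis has been drawn once. A chord parallel to $u$ extends over at most $|u_1/u_2|$ in the first coordinate. The hypersphere hitting probability of the facet $x_1=0$ therefore tends to 0 as $\ell\to\infty$.

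For (iii), take a rectangle with sides $\ell$ and 1, placed at 45 degrees to the axes. By (6), $\gamma^H\ge\ell/(\pi(\ell^2+1))$. The position along the side of length $\ell$ has variance $\ell^2/12$ under $\mu$, and variance at most $1/12$ on each coordinate chord. Hence $\gamma^C\le\ell^{-2}$, and we let $\ell\to\infty$. $\square$

## 7. Concluding remarks

The preference of Berbee et al. (1987) for coordinate directions thus has a worst case justification. From a uniform start, choosing coordinate directions can at most square the number of iterations, apart from logarithms and a factor $d$ that the cheaper iterations repay. Choosing hypersphere directions can increase that number without bound.

Some assumption on the starting point is necessary. Consider the triangle given by (34) with $d=2$ and $\epsilon=0$. By (6), the hypersphere algorithm finds all three sides in bounded expected time from every interior point. A coordinate step can at most double $\max\{x_1,x_2\}$, so the time that the coordinate algorithm needs to find the far side tends to infinity as the starting point approaches the origin. Exact uniformity is not needed, however. If the coordinate algorithm starts from a density bounded by $M$ with respect to $\mu$, then (29) holds with its right-hand side multiplied by $M$.

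Two points remain open. First, Theorems 3 and 5 differ by logarithmic factors. The factor $\log^2(eN)$ comes from the last estimate in (8), that is, from directions almost parallel to the nearest facet. It is absent from Theorem 1, and we do not know whether it can be removed from Theorem 2. Second, we have shown the factor $d$ to be necessary for identification times, but not for spectral gaps.
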